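# Exact Realization of Discrete-Time State-Space Trajectories for All Time Using Smoothly Initialized Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note determines which discrete-time systems a finite dynamic recurrent neural network (DRNN) can reproduce exactly, for all time and all initial conditions, with bounded states and a continuous readout. They are precisely the systems having a symbolic extension, and at bounded gain the number of neurons needed is of the order of one plus the symbolic extension entropy. For Lipschitz systems, the initial state of the network can be a $C^r$ function of that of the system, for any finite $r$. In particular, one fixed network realizes every $C^\infty$ system of a given dimension and Lipschitz constant. With a linear readout, $O(\log(1/\epsilon))$ neurons follow every bounded continuous system within $\epsilon$ forever. No stability is assumed. Infinitely smooth initialization is shown to be impossible in general.

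## I. INTRODUCTION

The use of dynamic recurrent neural networks (DRNN's) as models of nonlinear systems rests on their approximation capability. Funahashi and Nakamura [1] established this capability in continuous time, and Jin, Nikiforuk, and Gupta [2] in discrete time. According to [2], a DRNN started from a suitable initial state follows the trajectory of a nonlinear system, or any prescribed sequence, on a finite interval. The network depends on the system, the accuracy, and the length of the interval. The number of neurons is left open.

Results on infinite intervals have relied on some form of stability. Grigoryeva and Ortega [3] and Pan, Hutter, and Bölcskei [4] treated fading memory. Hanson and Raginsky [5] and Bishop [6] treated systems with incremental stability or contraction properties. Hart, Hook, and Dawes [7] obtained networks conjugate to a given structurally stable system. Ságodi and Park [8] treated certain multistable systems, excluding a small set of initial conditions. Most recently, Abadie, Hutter, and Bölcskei [9] showed that ReLU networks of fixed size can converge in time to any continuous function on an interval. None of these results covers general chaotic or nonhyperbolic dynamics.

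It is classical that one sequence of symbols can be stored in the initial state of a horseshoe [10] or of a neural network [11]. Such a code takes values in a Cantor set, so it cannot vary continuously over a connected set of initial conditions. The purpose of this note is to show that all trajectories of a system can nevertheless be stored *smoothly*, and to deduce a complete description of the systems that DRNN's realize exactly. The new device is a relay: while a stored sign fades out as the initial condition varies, other coordinates repeat it one position later. The proofs also borrow Kolmogorov's shifted grids [12], the graph transform [13], Smale's solenoid [10], and the iteration used in Tietze's extension theorem.

Section II describes the model. Section III constructs one network that serves as a building block. Section IV uses copies of it for approximation and exact realization, and establishes the limits on size and smoothness. Section V concludes the note.

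## II. DYNAMIC RECURRENT NEURAL NETWORKS

Fix $\alpha\in[-1,1]$, and let $\sigma=\tanh$ act componentwise. The model is the autonomous DRNN of [2], which has $N$ neurons and no thresholds:

$$x(k+1)=F(x(k)),\qquad F(x)=-\alpha x+A\sigma(x),\qquad x\in\mathbb R^N. \tag{1}$$

Vectors carry the maximum norm and matrices the induced norm. The *gain* $\Lambda=1+\|A\|$ is a Lipschitz constant of $F$. Uncoupled copies of a DRNN form a DRNN of the same gain. For a mapping $v$, the largest supremum norm of its partial derivatives of orders $0,\dots,s$ is denoted by $\|v\|_s$.

Let $Q=[-1,1]^n$, and let $Z\subset Q$ be compact and nonempty. A *trajectory family* is a sequence $g$ of continuous mappings $g_k:Z\to[-1,1]^p$, $k\ge0$. It has *growth* $L\ge1$ if $g_k$ has Lipschitz constant $O(L^k)$. The main example is a continuous system

$$z(k+1)=f(z(k),k),\qquad z(0)\in Z,$$

with states in $Q$, for which $g_k(z(0))=z(k)$. This family has growth $L$ if $f$ is $L$-Lipschitz in $z$. A single bounded sequence is the case in which $Z$ is a point.

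The network *follows $g$ within $\epsilon$* if there are an *initialization* $\Phi:Z\to\mathbb R^N$ and a continuous *readout* $\Psi:\mathbb R^N\to\mathbb R^p$ such that

$$\|g_k(z)-\Psi(F^k\Phi(z))\|\le\epsilon\qquad\text{for all }z\in Z,\ k\ge0. \tag{2}$$

It has *bounded states* if $\bigcup_kF^k\Phi(Z)$ is bounded, which is automatic when $|\alpha|<1$ and $\Phi$ is bounded. It *realizes* $g$ if (2) holds with $\epsilon=0$ and bounded states. An initialization is called $C^r$ if it is the restriction of a $C^r$ mapping on $Q$.

## III. EMBEDDING SEQUENCES OF FUNCTIONS INTO A FIXED DRNN

Call $G(\zeta)=-\alpha\zeta+W_1\sigma(W_2\zeta+\theta)$ a *neural mapping*. Networks $W_1\sigma(W_2\zeta+\theta)$ approximate any smooth mapping, together with finitely many derivatives, uniformly on a compact set [14]. Hence neural mappings do so too. Each block of coordinates may be approximated using only itself and the variables on which it depends, so a triangular structure can be preserved. The first lemma is an exact form of the embedding in [2, Lemma 4].

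**Lemma 1:** For every neural mapping $G$, there are a DRNN (1) and an affine mapping $\iota(\zeta)=(\zeta,\dots)$ such that $F\circ\iota=\iota\circ G$.

**Proof:** Put $a=(1+\alpha)/\tanh 1$ and substitute

$$\iota(\zeta)=\begin{bmatrix}\zeta\\W_2\zeta+\theta\\1\end{bmatrix},\qquad A=\begin{bmatrix}0&W_1&0\\0&W_2W_1&a\theta\\0&0&a\end{bmatrix}.\qquad\square$$

Fix integers $n,r\ge1$ and a number $L\ge1$. Set

$$s=r+1,\qquad J=(n+1)(2n+1),\qquad\delta=\frac1{10J}.$$

Choose an integer $M\ge1+\max\{2L,2/\delta\}$, and put $\lambda=4M^s$. Below, $\eta$ is a small tolerance, and the constants in $O(\eta)$ depend only on $n,r,L$. If $U$ acts coordinatewise and $\|U-\mu\,\mathrm{id}\|_s=O(\eta)$, with $\mu=M$ or $1/M$, the chain rule gives

$$\|v\circ U\|_s\le\big(\max\{1,\mu\}^s+O(\eta)\big)\|v\|_s. \tag{3}$$

Write a nonzero point of the plane as $\xi=\exp(\rho+2\pi\sqrt{-1}\,t)$. A *clock* is a planar neural mapping which, on $|\rho|\le1$, has the form

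$$(t,\rho)\mapsto\big(Mt+e_1(t,\rho),\ \rho/2+e_2(t,\rho)\big),\qquad\|e_1\|_s,\|e_2\|_s\le\eta.$$

Clocks exist for every $\eta>0$, since the unperturbed mapping is smooth away from the origin.

**Lemma 2:** For small $\eta$, there are smooth functions $\rho_k$ and diffeomorphisms $T_k$ of $\mathbb R$, $k\ge0$, such that

$$\|\rho_k\|_s\le1,\qquad\|T_k-M\,\mathrm{id}\|_s=O(\eta),$$

and the clock sends $(t,\rho_k(t))$ to $(T_kt,\rho_{k+1}(T_kt))$.

**Proof:** Start with $\rho_0=0$, and define

$$T_kt=Mt+e_1(t,\rho_k(t)),\qquad\rho_{k+1}=\big(\rho_k/2+e_2(\cdot,\rho_k)\big)\circ T_k^{-1}.$$

If $\|\rho_k\|_s\le1$, then $T_k$ satisfies the stated bound and $\|T_k^{-1}-M^{-1}\mathrm{id}\|_s=O(\eta)$. By (3), $\|\rho_{k+1}\|_s\le1/2+O(\eta)\le1$. $\square$

Let $T_k$ and $\rho_k$ act coordinatewise on $\mathbb R^n$. Put $P_0=\mathrm{id}$ and $P_k=T_{k-1}\circ\cdots\circ T_0$. One may assume that $M-1\le T_k'\le M+1$.

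Next, a rule for reading stored signs is prepared. Divide $\{1,\dots,J\}$ into groups $\mathcal G_0,\dots,\mathcal G_n$ of size $2n+1$. For $t\in\mathbb R^n$, $1\le i\le J$, and $1\le a\le n$, let

$$d_{ia}(t)=\operatorname{dist}(t_a-i/J,\mathbb Z),\qquad d_i(t)=\min_a d_{ia}(t).$$

For each $a$, at most one $i$ has $d_{ia}(t)<5\delta$. Consequently,

$$\#\{i:d_i(t)<5\delta\}\le n. \tag{4}$$

Choose smooth $\mathbb Z^n$-periodic functions $\gamma_i:\mathbb R^n\to[0,1]$ that vanish where $d_i\le2\delta$ and equal one where $d_i\ge3\delta$.

For $c=\pm1$, let $K_i^c$ consist of the points $(t,w)\in(\mathbb R/\mathbb Z)^n\times[-2,2]^J$ with $d_i(t)\ge\delta$ that satisfy both of the following conditions.

a) If $d_i(t)>3\delta$, then $|w_i-c|\le1/2$.

b) Whenever $1\le a\le n$ and $j\in\mathcal G_a$ satisfy $d_{ia}(t)<4\delta$, $d_j(t)>3\delta$, and $d_j(Mt)>4\delta$, one has
$$|w_j-e-c/\lambda|\le1/(2\lambda)\quad\text{for some }e=\pm1.$$

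Thus $c$ is the leading digit of $w_i$ where $d_i>3\delta$. Where $\gamma_i$ fades out, $c$ is the second digit of other coordinates.

**Lemma 3:** There is a smooth function $S_i$ on $(\mathbb R/\mathbb Z)^n\times\mathbb R^J$ that equals $c$ on a neighborhood of $K_i^c$, for $c=\pm1$.

**Proof:** The hypotheses in a) and b) are open and their conclusions closed, so both sets are compact. It suffices to show that they are disjoint. If $d_i(t)>3\delta$, this follows from a). Otherwise, $d_{ia}(t)\le3\delta$ for some $a$. By (4), some $j\in\mathcal G_a$ has both $d_j(t)\ge5\delta$ and $d_j(Mt)\ge5\delta$. Condition b) then determines $c$, because the four intervals of radius $1/(2\lambda)$ about $\pm1\pm1/\lambda$ are disjoint. $\square$

The network in the next lemma will be called the *module*. It depends only on $\alpha,n,r,L$. Put $\kappa=31/32$.

**Lemma 4:** There are a DRNN $F_0$ with $N_0$ neurons, a row vector $C_0$, a compact set $K$ on which $F_0$ is injective, and a linear space $\mathcal T$ of sequences of real functions on $Q$, with the following properties.

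i) For any continuous functions $g_k:Q\to[-1,1]$, $k\ge0$, there is a continuous injection $\Phi:Q\to K\setminus F_0(K)$ such that all $F_0^k\Phi(z)$ lie in $K$ and the outputs $y_k=C_0F_0^k\Phi$ satisfy
$$|g_k(z)-y_k(z)|\le\kappa\qquad\text{for all }z\in Q,\ k\ge0.$$

ii) If $(g_k)\in\mathcal T$, then $\Phi$ can be chosen $C^r$, with $(y_k)\in\mathcal T$.

iii) Every sequence of growth $2L$ belongs to $\mathcal T$.

**Proof:** *Step 1: The network.* The state consists of $n$ identical clocks $\xi$, with coordinates $(t,\rho)$, a register $w\in\mathbb R^J$, and a memory $m\in\mathbb R^D$, where $D=2n+J$. Define

$$H_i(t,w)=\lambda\big(w_i-\gamma_i(t)S_i(t,w)\big).$$

Update the register by a neural approximation $H(t,w)+E(t,\rho,w)$, with $\|E\|_s\le\eta$ on $\|\rho\|\le1$, $\|w\|\le2$. The tolerance $\eta$ is fixed small enough for the estimates below, none of which depends on $g$.

Let $G_0$ be the resulting mapping of $\zeta=(\xi,w)$, and let

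$$K_0=\{\zeta:\|\rho\|\le1,\ \|w\|\le2,\ \partial_wH=\lambda\,\mathrm{Id}\}\subset[-3,3]^D.$$

On this compact set, the Jacobian of $G_0$ is block triangular with invertible diagonal blocks. Hence there is $\beta\in(0,1)$ such that distinct points of $K_0$ at distance at most $2\beta$ have distinct images.

Let $V=[-6,6]^D$. Update the memory by a neural approximation $R(\zeta,m)$ of $\zeta+\beta m/12$, so accurate on $K_0\times V$ that

$$\|R-\zeta\|\le\beta,\qquad\|\partial_mR-(\beta/12)\mathrm{Id}\|\le\beta/24.$$

Then $G=(G_0,R)$ is injective on $K_0\times V$. Indeed, equality of two images gives $\|\zeta-\zeta'\|\le2\beta$, hence $\zeta=\zeta'$, and the derivative bound then gives $m=m'$. Apply Lemma 1 to $G$, and put $K=\iota(K_0\times V)$. The output is

$$y=\frac1{8(2n+1)}\sum_{j\in\mathcal G_0}w_j.$$

Let $\mathcal T$ consist of the sequences satisfying

$$|g_k(z)-g_k(z')|\le c_0\|P_kz-P_kz'\|$$

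for some $c_0$ independent of $k,z,z'$. Since $M-1\ge2L$, property iii) holds.

*Step 2: Cells and signs.* For an integer $\ell\ge0$ and a continuous $\tau:\mathbb R\to\mathbb R$ acting coordinatewise, put

$$t_k(z)=P_{k+\ell}(\tau(z)),\qquad\varrho_k(z)=\rho_{k+\ell}(t_k(z)).$$

By Lemma 2, these form an orbit of the clocks. A *$(k,i)$-cell* is a connected component of $\{z\in Q:d_i(t_k(z))>0\}$. Cells are relatively open, and each coordinate of $t_k$ varies by at most one on a $(k,i)$-cell.

One can arrange that $g_k$ varies by less than $1/2$ on every $(k,i)$-cell. If $g\in\mathcal T$, take $\tau=\mathrm{id}$ and choose $\ell$ with $c_0(M-1)^{-\ell}<1/2$.

Otherwise, take $\ell=0$. Choose $\nu_k>0$ such that $g_k$ varies by less than $1/2$ on sets of diameter at most $\nu_k$, and let

$$\tau(x)=2\sum_{k\ge0}4^{-k}\sin(\omega_kx).$$

Choose the $\omega_k$ successively, so that the $k$th period is shorter than $\nu_k$ and the sum of the earlier terms varies by at most $\frac23 4^{-k}$ over that period. The later terms vary by at most $\frac43 4^{-k}$. Thus $\tau$ varies by at least $2\cdot4^{-k}$ on every interval of length $\nu_k$. On a coordinate projection of a $(k,i)$-cell, it varies by at most $(M-1)^{-k}\le4^{-k}$. The cell therefore has diameter at most $\nu_k$.

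Mark a point $z^*$ in each cell, and assign signs to the cells by induction on $k$:

- For $j\in\mathcal G_0$, a $(k,j)$-cell receives the sign of $g_k(z^*)$, with zero counted as positive.
- For $j\in\mathcal G_a$, $a\ge1$, a $(k+1,j)$-cell copies the sign of the $(k,i)$-cell containing $z^*$, where $i$ is the unique index with $d_{ia}(t_k(z^*))<5\delta$, provided that this index and this cell exist.
- Every other cell receives $+1$.

Write $c_{k,i}(z)$ for the sign of the $(k,i)$-cell containing $z$. Let $b_{k,i}=c_{k,i}\gamma_i(t_k)$ on these cells, and let it be zero elsewhere. This function is continuous, since $\gamma_i$ vanishes where $d_i\le2\delta$.

*Step 3: The orbit.* Consider the equations

$$w_k=b_k+\lambda^{-1}\big(w_{k+1}-E(t_k,\varrho_k,w_k)\big),\qquad k\ge0. \tag{5}$$

The right-hand side maps the complete space of sequences of continuous mappings $Q\to[-2,2]^J$ into itself. It contracts the supremum distance by the factor $(1+J\eta)/\lambda$. Its fixed point satisfies

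$$\|w_k-b_k\|\le\frac3\lambda,\qquad\Big\|w_k-b_k-\frac{b_{k+1}}\lambda\Big\|\le\frac{3/\lambda+\eta}\lambda\le\frac1{2\lambda}. \tag{6}$$

Suppose that $d_i(t_k(z))\ge\delta$, and let $c=c_{k,i}(z)$. It will be shown that $(t_k(z),w_k(z))\in K_i^c$. Condition a) follows from (6).

Let $a,j$ satisfy the hypotheses of b) at $t=t_k(z)$. Since $\|t_{k+1}-Mt_k\|=O(\eta)$, one has $d_j(t_{k+1}(z))>3\delta$. Thus $z$ lies in a $(k+1,j)$-cell. On that cell, $t_k$ varies by at most $1/(M-1)\le\delta/2$. The cell is therefore contained in the $(k,i)$-cell of $z$, and its marked point satisfies $d_{ia}(t_k(z^*))<5\delta$. By the copying rule, its sign is $c$. Hence $b_{k+1,j}(z)=c$ and $b_{k,j}(z)=\pm1$, and (6) gives b).

If instead $d_i(t_k(z))<\delta$, then $\gamma_i(t_k(z))=0$. In both cases,

$$H_i(t_k(z),w)=\lambda\big(w_i-b_{k,i}(z)\big)\quad\text{for all }w\text{ near }w_k(z).$$

By (5), the clocks and $w_k(z)$ therefore form an orbit $\zeta_k(z)$ of $G_0$ lying in $K_0$.

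Put $m_0(z)=(z,5,0,\dots,0)$ and $\Phi=\iota(\zeta_0,m_0)$. This mapping is continuous and injective. Since $\|R\|<4$ on $K_0\times V$, its values avoid $F_0(K)$ and their orbits remain in $K$.

One always has $|y_k|\le1/4$. If $g_k(z)\ge1/2$, then $b_{k,j}(z)\ge0$ for all $j\in\mathcal G_0$, and by (4) at least $n+1$ of these numbers equal one. Thus $y_k(z)\ge(1/2-3/\lambda)/8\ge1/32$. Symmetrically, $y_k(z)\le-1/32$ if $g_k(z)\le-1/2$. In the remaining case the error is at most $3/4$. This proves i).

*Step 4: Smoothness.* Let $g\in\mathcal T$. Then $t_k$ is a diffeomorphism of $Q$ onto a cube. In terms of $v_k=w_k\circ t_k^{-1}$, equation (5) reads

$$v_k=b_k\circ t_k^{-1}+\lambda^{-1}\big(v_{k+1}\circ T_{k+\ell}-E(\cdot,\rho_{k+\ell},v_k)\big).$$

Locally, the $i$th component of the first term is $\pm\gamma_i$. That term therefore has $C^s$ norm at most $\Gamma=\max_i\|\gamma_i\|_s$. If all $\|v_k\|_s\le3\Gamma$, then by (3) the right-hand side has $C^s$ norm at most

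$$\Gamma+\frac{2M^s}\lambda\,3\Gamma+O(\eta)\le3\Gamma.$$

The fixed-point iterates starting from zero are thus bounded in $C^{r+1}$. By the Arzelà–Ascoli theorem, their limits $v_k$ are $C^r$, with $\|v_k\|_r\le3\Gamma$. In particular, $\Phi$ is $C^r$. Finally, the $v_k$ are uniformly Lipschitz and

$$\|t_k(z)-t_k(z')\|\le(M+1)^\ell\|P_kz-P_kz'\|,$$

so $(y_k)\in\mathcal T$. $\square$

## IV. REALIZATION OF STATE-SPACE TRAJECTORIES USING DRNN'S

Three theorems are given in this section. The first removes the finite horizon from Corollaries 1 and 2 of [2] for bounded trajectories, simultaneously for all initial conditions.

**Theorem 1:** Let $0<\epsilon<1/2$. The DRNN formed by $p\lceil32\ln(1/\epsilon)\rceil$ uncoupled modules, with one fixed linear readout, follows every trajectory family within $\epsilon$, with bounded states. The initialization is continuous, and it is $C^r$ if the family has growth $L$.

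Conversely, there is a single sequence in $[-1,1]^p$ such that every DRNN following it within $\epsilon$ with bounded states satisfies

$$N\log\Lambda\ge p\log\frac1{2\epsilon}.$$

**Proof:** Treat the $p$ components separately. Extend each $g_k$ to $Q$, preserving its bound and, when applicable, its Lipschitz constant. Put $g^{(0)}=g$. Let $y^{(i)}$ be the output that Lemma 4 provides for $g^{(i)}$, and set $g^{(i+1)}=(g^{(i)}-y^{(i)})/\kappa$. All these sequences are bounded by one, and they belong to $\mathcal T$ if $g$ does. For $q=\lceil32\ln(1/\epsilon)\rceil$,

$$\Big|g_k-\sum_{i<q}\kappa^iy_k^{(i)}\Big|\le\kappa^q<\epsilon.$$

For the converse, take a sequence containing every finite word of rational vectors in $[-1,1]^p$. Choose $m=\lceil1/(2\epsilon)\rceil$ equally spaced levels from $-1$ to $1$. Their spacing exceeds $4\epsilon$. For each of the $m^{pI}$ words of length $I$ formed from these levels, take the network state at the start of an occurrence.

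Two such states give readouts more than $2\epsilon$ apart within $I$ steps. Since $\Psi$ is uniformly continuous on bounded sets, the states are at least $c\Lambda^{-I}$ apart, with $c>0$ independent of $I$. Comparing volumes gives $m^{pI}=O(\Lambda^{NI})$. Let $I\to\infty$. $\square$

Exact realization depends on the long-time behavior of the family. Its *limit system* $\Omega\subset([-1,1]^p)^{\mathbb Z}$ is the set of all coordinatewise limits of

$$\big(g_{k_\nu+i}(z_\nu)\big)_{i},\qquad k_\nu\to\infty,\quad z_\nu\in Z.$$

It is compact and shift invariant. A *symbolic extension* of $\Omega$ is a closed shift-invariant set $Y$ of two-sided sequences over a finite alphabet, with a continuous surjection $\pi:Y\to\Omega$ commuting with the shifts. The *symbolic extension entropy* $h(g)$ is the infimum of the topological entropies of such $Y$, in bits. It is infinite if there is no such $Y$ [15].

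For an autonomous system $f:Z\to Z$, one has $g_k=f^k$, and $\Omega$ is the space of two-sided orbits. The definition then gives the usual symbolic extension entropy $h(f)$.

**Lemma 5:** Let $G$ be $C^\infty$ near a compact set $X\subset\mathbb R^d$, with $G(X)\subset X$ and Lipschitz constant $L'\ge1$ on $X$. Then $h(G|_X)=h_{\rm top}(G|_X)\le d\log_2L'$.

**Proof:** After a cutoff, $G$ extends to a $C^\infty$ mapping of the $d$-sphere. Such mappings are asymptotically $h$-expansive by Buzzi [16], and this property passes to subsystems. Systems with this property have symbolic extensions of equal entropy by Boyle, Fiebig, and Fiebig [17]; see [18, Ch. 9] for noninvertible mappings. The inequality is the standard entropy bound for Lipschitz mappings. $\square$

**Theorem 2:** A trajectory family $g$ is realized by some DRNN if and only if $h=h(g)$ is finite. More precisely:

i) Every realization, even with a discontinuous initialization, satisfies $N\log_2\Lambda\ge h$.

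ii) If $h<\infty$, then $3(2n+1)(\lfloor h\rfloor+2)$ uncoupled modules realize $g$. The initialization is continuous, and it is $C^r$ if $g$ has growth $L$.

**Proof:** i) Let $X$ be the closure of the reached states, and let $\widehat X$ be the space of two-sided orbits of $F$ in $X$. Applying $\Psi$ at each time maps $\widehat X$ continuously to a sequence space. By a diagonal argument, the image contains $\Omega$. Every symbolic extension of $\widehat X$, restricted to the preimage of $\Omega$, is therefore a symbolic extension of $\Omega$. Lemma 5 gives the bound.

ii) The modules will transmit symbolic codes of the trajectories. Enough redundancy is included that any two late times and any two initial conditions share a valid channel.

*Step 1: The alphabet.* Put $q=\lfloor h\rfloor+2$, and take a symbolic extension of entropy less than $q-1$. For some $l$, it has at most $2^{l(q-1)}$ words of length $l$. Cut its sequences into blocks of length $l$, in all $l$ possible ways. Encode the blocks injectively with $q-1$ bits per position, and use one more bit to mark their starts. This gives a symbolic extension $\pi:Y\to\Omega$ with alphabet $\{\pm1\}^q$.

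*Step 2: The channels.* For each fixed $m$, compactness gives

$$e(k,m):=\sup_{k'\ge k}\ \sup_{z\in Z}\ \min_{\omega\in\Omega}\ \max_{0\le i\le m}\|g_{k'+i}(z)-\omega_i\|\longrightarrow0\quad(k\to\infty).$$

Choose integers $k_0<k_1<\cdots$ whose gaps tend to infinity so slowly that

$$k_{j+3}-k_j=o(k_j),\qquad e(k_j,k_{j+3}-k_j)\to0.$$

Call $[k_j,k_{j+3})$ the $j$th *epoch*, and call $j\bmod3$ its *phase*. Epochs of the same phase are consecutive and disjoint.

Choose $\mu_j>0$ so that the variation of $g_k$ on sets of diameter $\mu_j$, maximized over the $j$th epoch, tends to zero. If $g$ has growth $L$, take $\mu_j=(2L)^{-k_j}$. The variation is then $O(L^{k_{j+3}-k_j}2^{-k_j})\to0$.

For $b=1,\dots,2n+1$, take the cubic grid of mesh $\mu_j$, translated by $b\mu_j/(2n+1)$ in every coordinate. Delete the points at distance less than $\mu_j/(4n+2)$ from its walls, and call the remaining closed cubes *$(j,b)$-boxes*. Distinct $(j,b)$-boxes are at least $\mu_j/(2n+1)$ apart. As in (4), each point lies in a $(j,b)$-box for all but at most $n$ values of $b$.

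By these choices and shift invariance, there are $\epsilon_j\to0$ with the following property. Each $(j,b)$-box meeting $Z$ can be assigned a code $\omega\in Y$ such that

$$\|g_k(z)-(\pi\omega)_k\|\le\epsilon_j \tag{7}$$

for all $z\in Z$ in the box and all $k$ in the $j$th epoch.

For each phase $a$ and each $b$, form a *channel* $(a,b)$ of $q$ modules. During an epoch $j$ of phase $a$, prescribe the target value $\omega_k$ at time $k$ on each such box, where $\omega$ is its code. Extend the targets to mappings $Q\to[-1,1]^q$ with Lipschitz constant $(4n+2)/\mu_j$. Before the first epoch of the phase, use zero. If $g$ has growth $L$, these targets have growth $2L$.

Lemma 4 now supplies an initialization $\Phi$ of the required regularity. Wherever a target is $\pm1$, the output of its module has that sign and modulus at least $1/32$.

*Step 3: The readout.* Let $F$ be the whole network, $X_k=F^k\Phi(Z)$, and $X=\overline{\bigcup_kX_k}$. By Lemma 4, $X$ is compact, $F$ maps it injectively into itself, and $X_0\cap F(X)=\emptyset$. Hence $X_k\cap F^{k+1}(X)=\emptyset$, so $X_k$ has positive distance from the union of all later $X_j$. Since $\Phi$ is injective, the formula

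$$\Psi(F^k\Phi(z))=g_k(z)$$

defines a mapping on $\bigcup_kX_k$ that is continuous on each $X_k$. It suffices to prove that this mapping is uniformly continuous. It then extends to $X$, and to $\mathbb R^N$ by Tietze's theorem.

Suppose otherwise. Then there is a sequence of pairs $(k,z),(k',z')$ along which

$$\|F^k\Phi(z)-F^{k'}\Phi(z')\|\to0,\qquad\|g_k(z)-g_{k'}(z')\|\ge\epsilon>0. \tag{8}$$

If $\min\{k,k'\}$ were bounded along a subsequence, the separation just proved would force $k=k'$ eventually, contradicting continuity on the compact sets $X_k$. Thus $k,k'\to\infty$.

Choose $I$ so that codes agreeing on $[-I,I]$ have values $(\pi\omega)_0$ within $\epsilon/2$. The iterates of $F$ are homeomorphisms of the compact set $X$ onto their images. By (8), the distance between the states at times $k+i$ and $k'+i$ therefore tends to zero for every $|i|\le I$, including negative $i$. Eventually, the corresponding module outputs differ by less than $1/16$.

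Eventually, too, each of the windows $[k-I,k+I]$ and $[k'-I,k'+I]$ contains at most one $k_j$. Hence there is a phase $a$ for which they lie in single epochs $j$ and $j'$. Among the $2n+1$ values of $b$, there is one for which $z$ lies in a $(j,b)$-box and $z'$ in a $(j',b)$-box.

Let $\omega,\omega'$ be the codes of these boxes. The outputs of channel $(a,b)$ show that $\omega_{k+i}=\omega'_{k'+i}$ for $|i|\le I$. By (7),

$$\|g_k(z)-g_{k'}(z')\|\le\epsilon_j+\epsilon/2+\epsilon_{j'},$$

which eventually contradicts (8). $\square$

Among networks whose gain is at most that of the module, the least number of neurons realizing $g$ is thus of the order of $1+h(g)$, with constants depending only on $\alpha,n,r,L$. By running the networks of Theorems 1 and 2 side by side, one can also keep the exact readout within $\epsilon$ of a fixed linear readout on all reached states. For autonomous systems, Theorem 2 has the following consequences.

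**Corollary 1:** Let $r\ge1$ be an integer.

i) For given $\alpha,n,L$, there is one DRNN $F$ with the following property. If $f:Z\to Z$ is $L$-Lipschitz on a compact set $Z\subset Q$ and $C^\infty$ near $Z$, then $F$ realizes it:
$$f^k=\Psi\circ F^k\circ\Phi\qquad\text{for all }k\ge0,$$
with $\Phi$ of class $C^r$ and $\Psi$ continuous.

ii) Every mapping with Hölder continuous derivative of a closed smooth manifold $Z\subset Q$ into itself is realized by some DRNN with a $C^r$ initialization.

iii) Some $C^1$ diffeomorphisms of the two-sphere are realized by no DRNN.

**Proof:** For i), Lemma 5 gives $h(f)\le n\log_2L$, and any surplus modules may be ignored. The mappings in ii) are Lipschitz, and they have symbolic extensions by the theorem of Luo and Yang [19]. By Downarowicz and Newhouse [20], a generic area-preserving $C^1$ diffeomorphism of the sphere has none, which gives iii). $\square$

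The module depends on $r$. The last theorem shows that this is unavoidable, even for a smooth system without chaos and a network chosen for that system.

**Theorem 3:** There is a $C^\infty$ mapping $f$ of $Z=[0,1]\times[-1,1]$ into itself with the following property. Suppose that a DRNN follows its trajectories within $1/2$, with a $C^r$ initialization, $r\ge1$, and with either bounded states or a linear readout. Then $\Lambda\ge2^r$. In particular, no DRNN does so with a $C^\infty$ initialization.

**Proof:** Choose a smooth nondecreasing $\psi:[0,1]\to[0,1]$ with $\psi(x)=2x$ on $[0,1/4]$. Let $\chi_j$, $j\ge1$, be rescaled copies of a smooth bump, with disjoint supports in $[1/6,1/5]$ of widths proportional to $j^{-2}$. Normalize them so that $\chi_j(p_j)=1$ at a point $p_j$. For signs $c_j=\pm1$, define the $C^\infty$ mappings

$$\varphi=\sum_jc_je^{-\sqrt j}\chi_j,\qquad f(z_1,z_2)=\big(\psi(z_1),\ \tanh(2z_2+\varphi(z_1))\big).$$

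The orbit of $(2^{-k}p_j,0)$ meets the support of $\varphi$ only at time $k$, and $z_2(k+1)=c_j\tanh e^{-\sqrt j}$. Thereafter $|z_2|$ grows by a factor of at least $3/2$ per step while it is at most $1/2$. From the step after it reaches $1/2$, it stays above $3/4$. Hence there are times $I_k=k+O(k^{3/4})$, independent of the signs, such that

$$c_jz_2(I_k)\ge3/4\qquad\text{for all }j\le k^{3/2}.$$

Suppose that a network with $\Lambda<2^r$ follows this system as stated. On the reached states, the second component of its readout is within $1/8$ of a polynomial $P$. Therefore

$$c_jP\big(F^{I_k}\Phi(2^{-k}p_j,0)\big)\ge1/8,\qquad j\le k^{3/2}. \tag{9}$$

Fix $r$ and a positive integer $R$. Consider all triples $(F,\Phi,P)$ for which $\Lambda\le2^{r-1/R}$ and the following are at most $R$ in modulus: $N$, the entries of $A$, the degree and coefficients of $P$, and $\|\Phi\|_r$. Attach to each triple a list consisting of $\alpha$, the entries of $A$, the coefficients of $P$, and the Taylor coefficients of $\Phi(\cdot,0)$ at zero of orders less than $r$. The length of this list is bounded independently of $k$.

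Suppose that two triples have the same $N$ and lists agreeing within $2^{-rk}$. By Taylor's theorem, their initial states in (9) differ by $O(2^{-rk})$. All states up to time $I_k$ have size $O(k)$, because $|\alpha|\le1$ and $\sigma$ is bounded. The two polynomial values in (9) consequently differ by at most

$$k^{O(1)}\,2^{(r-1/R)I_k}\,2^{-rk},$$

which tends to zero. For large $k$, the two triples cannot satisfy (9) with different signs.

These triples thus account for only $2^{O(k)}$ of the $2^{\lfloor k^{3/2}\rfloor}$ sign patterns in (9). For independent fair signs, the sequences they account for form a null set. The union over $r$ and $R$ is still null, so almost every choice of signs proves the theorem. $\square$

The same count explains why external inputs, which the finite-horizon theorem of [2] permits, are absent from Theorems 1 and 2.

**Corollary 2:** For almost every choice of the signs above, the smooth system

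$$z(k+1)=\tanh\big(2z(k)+\varphi(u(k))\big),\qquad z(0)=0,\quad u(k)\in[0,1],$$

is not followed within $1/2$, for all times and inputs, by any network (1) with an added input term $Bu(k)$, inside or outside $\sigma$. Here the initial state is independent of the input, and either the readout is linear or it is continuous and the states are bounded.

**Proof:** Apply $u(0)=p_j$, followed by zeros. For large $k$, one has $c_jz(k)\ge3/4$ whenever $j\le k^{3/2}$. Introduce $P$ and bound all parameters by $R$ as before, now including $B$ and $x(0)$. Since $\Lambda\le1+R^2$, agreement of the parameters within $(1+R^2)^{-2k}$ forces the same signs at time $k$, for large $k$. Again only $2^{O(k)}$ patterns occur. $\square$

## V. CONCLUSION

Finite DRNN's realize exactly those trajectory families whose limit systems have symbolic extensions, and they approximate every trajectory family uniformly for all time. At bounded gain, the neuron counts $O(1+h)$ and $O(p\log(1/\epsilon))$ have the optimal order. For Lipschitz systems, the initialization can have any prescribed finite smoothness, but in general it cannot be $C^\infty$.

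These are representation results. The information about the system lies in the initialization and, for exact realization, in the readout, while the weights are universal. The constructed orbits are unstable, so the all-time statements presuppose exact arithmetic. Estimates of the module size $N_0$, and matching lower bounds for networks of unrestricted gain, remain open.
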